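# Stability of Coherent Clusters with Negatively Damped Nodes in Random Swing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherence-based model reduction replaces each cluster of a network by one aggregate node, which can be passive when some of its members are not. We ask whether the original network is then stable. We study swing networks on a dense weighted stochastic block model with non-resonant blocks and one inertia per block. The dampings are independent, with positive block means and densities bounded above and below on intervals. With high probability, the reduced network is stable and accurate on any fixed frequency band. Yet if negative dampings can occur, the original network is unstable with high probability, for every fixed choice of line weights. We then show that equalizing the degrees within each block, which multiplies each weight by $1+o(1)$, produces a sharp stability threshold in the line weights. The threshold is explicit and independent of the network size. We compute the limiting growth rate for both graphs. We also characterize the collections of first-order swing nodes that some graph can stabilize.

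## 1 Introduction

Tightly connected nodes of a dynamical network respond to slow disturbances almost as one unit. Power engineers have long used this fact to replace a group of machines by a single equivalent machine (Chow, 1982). The damping of the equivalent machine is the sum of the individual dampings, so it can be positive although some devices in the group are negatively damped.

Under static diffusive coupling, such devices do little harm: with sufficiently strong coupling, the network inherits stability from its averaged dynamics (Lee and Shim, 2020). Swing networks are coupled through an integrator. Strong coupling then makes the internal modes of a group oscillate faster, but does not force them to decay.

Min and Mallada (2023) reduce a network with $k$ coherent clusters to a network of $k$ aggregate nodes. On a weighted stochastic block model, they prove that the two transfer matrices are close on bounded frequency bands and have $\mathcal H_\infty$ norms bounded independently of the network size. They assume that every node is output strictly passive, although the reduced network contains only the aggregates. This raises a question: *if only the aggregates are passive, is the original network still stable?*

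In this paper, we answer this question for swing networks on the same random graph. We assume one inertia per block, non-resonant blocks, and independent dampings with positive block means and densities bounded above and below on intervals. With high probability as the network grows, the following hold.

1. On the sampled graph, the worst nodes determine the growth rate. If negative dampings can occur, no fixed choice of line weights makes the network stable, although the reduced network is stable and accurate.
2. A relative change of $O(\sqrt{\log n/n})$ in the weights, computed from the graph alone, equalizes the degrees within each block. The worst damping of a block is then replaced by an explicit *effective damping*, which increases to the block mean as the lines get stronger. The network is stable if all effective dampings are positive, and unstable if one is negative.

For first-order nodes with arbitrary inertias and dampings, we also give a necessary and sufficient condition for a stabilizing graph to exist.

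Damping of indefinite sign has been studied for the wave equation (Freitas and Zuazua, 1996). Disorder is known to suppress flutter (Bendiksen, 1984) and to quench coupled oscillators (Mirollo and Strogatz, 1990), and Montanari et al. (2026) relate disorder-promoted stability in networks to the mixing of modes. We are not aware of an earlier stability threshold for the present model. A random Laplacian behaves like a Gaussian diagonal matrix plus a semicircular one (Bryc et al., 2006), and we find that these two parts act in opposite directions. The effective damping is the left endpoint of a Brown measure computed by Hall and Ho (2022). That computation concerns a limiting operator and does not by itself locate the poles of a finite network. To locate them, we prove a singular value bound for complex symmetric matrices with a random diagonal.

Section 2 describes the model and the balancing algorithm. Section 3 treats arbitrary graphs, and Section 4 treats the block model. Section 5 evaluates the threshold in an example. Full proofs are in the appendices.

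*Notation:* We write $j=\sqrt{-1}$, and $\mathbb 1$ for the all-ones vector. The norm $\|\cdot\|$ is the Euclidean or spectral norm. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots\ge\sigma_{\min}$, and $\log^+x=\max\{\log x,0\}$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

## 2 Preliminaries

### 2.1 Network Model

Consider $n$ nodes with transfer functions $g_i(s)$, coupled through $f(s)=1/s$ and the Laplacian $L$ of an undirected weighted graph. With $G(s)=\mathrm{diag}\{g_i(s)\}$, the transfer matrix from disturbances to outputs is
$$T_{yu}(s)=N(s)^{-1},\qquad N(s)=G^{-1}(s)+L/s .$$
The nodes have the form
$$g_i^{-1}(s)=m_is+d_i+r_i(s).$$
Here $m_i>0$ is the inertia, $d_i\in\mathbb R$ is the damping, and $r_i$ is a real rational function modeling, for example, a turbine. We write $M=\mathrm{diag}\{m_i\}$ and $D=\mathrm{diag}\{d_i\}$.

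The network is *stable* if $T_{yu}$ has no pole with $\mathrm{Re}\,s\ge0$. Its *growth rate* is
$$\beta(L)=\max\big(\{0\}\cup\{\mathrm{Re}\,s:\ s\text{ is a pole of }T_{yu}\}\big).$$

### 2.2 Block Model and Reduced Network

Partition the nodes into blocks $\mathcal I_1,\dots,\mathcal I_k$ of sizes $n_a=\pi_an$. Let $Q\in[0,1]^{k\times k}$ and $W\in\mathbb R_{\ge0}^{k\times k}$ be symmetric. In the weighted stochastic block model, the symmetric adjacency matrix $A$ has independent entries on and above the diagonal. For $i\in\mathcal I_a$ and $l\in\mathcal I_b$, the entry $A_{il}$ equals $W_{ab}$ with probability $Q_{ab}$ and is zero otherwise. The *sampled Laplacian* is $\mathrm{diag}\{A\mathbb 1\}-A$. We set
$$\bar A=\mathbb EA,\qquad B_{ab}=Q_{ab}W_{ab},\qquad \delta_a=\sum_b\pi_bB_{ab},$$
so a node of block $a$ has expected degree $n\delta_a$.

Given the blocks, the reduced network of Min and Mallada (2023) has transfer matrix
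$$\hat T_k(s)=\hat V\big(\hat V^TG^{-1}(s)\hat V+\Lambda_k/s\big)^{-1}\hat V^T.\tag{1}$$
The diagonal matrix $\Lambda_k$ holds the $k$ smallest eigenvalues of $L$. The $k$ columns of $\hat V$ are orthonormal and constant on blocks, and the first is $\mathbb 1/\sqrt n$. The nodes enter (1) only through the aggregates $\hat g_a=(\sum_{i\in\mathcal I_a}g_i^{-1})^{-1}$.

### 2.3 Our Algorithm

We compare the sampled graph with a reweighted version of it.

> **Algorithm 1: Degree Balancing**
>
> **Data:** The adjacency matrix $A$ and the expected degrees $\bar A\mathbb 1$.
>
> 1. Solve $(\mathrm{diag}\{A\mathbb 1\}+A)\,q=\bar A\mathbb 1-A\mathbb 1$.
> 2. Set $\tilde A_{il}=A_{il}(1+q_i+q_l)$.
>
> **Result:** The *balanced Laplacian* $\mathrm{diag}\{\tilde A\mathbb 1\}-\tilde A$.

By construction, $\tilde A\mathbb 1=\bar A\mathbb 1$. Under the assumptions of Section 4, w.h.p. the system in step 1 has a unique solution and $\|q\|_\infty=O(\sqrt{\log n/n})$; see Lemma 5. The two graphs then have the same edges and nearly the same weights. The algorithm does not use the dampings.

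## 3 Stabilizability by an Arbitrary Graph

We first let the graph be tailored to the nodes.

**Theorem 1.** *Let $n\ge2$ and $g_i(s)=1/(m_is+d_i)$ with $m_i>0$. Some connected weighted graph makes the network stable if and only if*
$$0<\frac{\sum_id_i}{\sum_im_i}<\sum_i\frac{d_i}{m_i}.\tag{2}$$

The proof is in Appendix A. The first inequality says that the aggregate of all nodes is stable. The second cannot be read from the aggregate. For example, the nodes $1/(10s+10)$ and $1/(s-1)$ have the passive aggregate $1/(11s+9)$, but no line between them gives a stable network.

For equal inertias, (2) reduces to $\sum_id_i>0$. A cluster with equal inertias and positive total damping can therefore be stabilized by a suitable graph. We next ask whether a random graph is suitable.

## 4 Stability Analysis on the Block Model

### 4.1 Assumptions and the Reduced Network

**Assumption 1.** The quantities $k,Q,W$ and $\pi_a>0$ are fixed as $n\to\infty$, and the following hold.

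1. Every block has $0<Q_{aa}<1$ and $W_{aa}>0$. The $k$-node graph with weights $B$ is connected.
2. All nodes of block $a$ have the same fixed inertia $m_a$. The functions $r_i$ are deterministic, and satisfy $\mathrm{Re}\,r_i(s)\ge0$ and $|r_i(s)|\le C/(1+|s|)$ for $\mathrm{Re}\,s\ge0$.
3. The dampings are independent of each other and of the graph. In block $a$ they have a fixed law $\nu_a$ with mean $\mu_a>0$. This law is supported on an interval $[d_a^-,d_a^+]$, where its density lies between two positive constants.
4. The blocks are *non-resonant*: the numbers $\delta_a/m_a$ are distinct, and none is an eigenvalue of
$$\mathrm{diag}\{m_a\}^{-1}\big(\mathrm{diag}\{\delta_a\}-B\,\mathrm{diag}\{\pi_a\}\big).\tag{3}$$

The second item covers generators with first-order turbines whose parameters lie in fixed positive ranges. The third makes every aggregate output strictly passive w.h.p., while allowing $d_a^-<0$.

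The fourth item separates the frequencies $\omega_a=\sqrt{n\delta_a/m_a}$ of the internal oscillations from each other and from those of the inter-block oscillations. Suppose that all inertias are equal and that the intra-block dominance condition of Min and Mallada (2023) holds. Their Appendix D then places the eigenvalues of (3) below every $\delta_a/m_a$, so the fourth item asks only for distinct expected degrees.

Under these assumptions, the reduced network gives no warning of instability.

**Proposition 2.** *Let Assumption 1 hold, let $L$ be the sampled or the balanced Laplacian, and fix $\eta>0$. Then w.h.p.*
$$\|\hat T_k\|_{\mathcal H_\infty}\le\frac2{\min_a\mu_a},\qquad \sup_{s\in(-j\eta,j\eta)}\|T_{yu}(s)-\hat T_k(s)\|\le\frac Cn .$$

The proof is in Appendix B.

### 4.2 Growth Rate and Stability Threshold

Let $d$ have a law $\nu$ as in Assumption 1, with support $[d^-,d^+]$. For $t>0$, let $u_t<d^-$ solve
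$$t\,\mathbb E\,(d-u_t)^{-2}=1 .$$
We define the **effective damping**
$$\alpha(\nu,t)=u_t+t\,\mathbb E\,(d-u_t)^{-1}.\tag{4}$$

**Lemma 3.** *The number $u_t$ exists and is unique. The function $t\mapsto\alpha(\nu,t)$ is continuous and strictly increasing. It tends to $d^-$ as $t\to0$ and to $\mathbb Ed$ as $t\to\infty$.*

The proof is in Appendix B. For block $a$, set
$$t_a=\frac{m_a\pi_aW_{aa}^2Q_{aa}(1-Q_{aa})}{\delta_a},\qquad \alpha_a=\alpha(\nu_a,t_a).$$
Our main result is the following.

**Theorem 4.** *Let Assumption 1 hold.*

1. *For the sampled Laplacian, in probability,*
$$\beta(L)\to\max\Big\{0,\ \max_a\frac{-d_a^-}{2m_a}\Big\}.$$
*In particular, the network is unstable w.h.p. if some $d_a^-<0$.*

2. *For the balanced Laplacian, in probability,*
$$\beta(L)\to\max\Big\{0,\ \max_a\frac{-\alpha_a}{2m_a}\Big\}.$$
*In particular, the network is unstable w.h.p. if some $\alpha_a<0$. If all $\alpha_a>0$, there is a constant $\gamma$, independent of $n$, such that w.h.p. the network is stable and $\|T_{yu}\|_{\mathcal H_\infty}\le\gamma$.*

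*Proof Sketch.* Away from the frequencies $\omega_a$, the network sees only block averages of the dampings. Near $j\omega_a$, its poles are governed by a matrix $D+jH$ acting on the zero-sum vectors of block $a$, with $H$ real symmetric.

For the balanced graph, $H$ is essentially a Wigner matrix, and it mixes the nodes. Comparison with a free operator excludes eigenvalues to the left of $\alpha_a$. A bound on small singular values shows that eigenvalues do occur near $\alpha_a$.

For the sampled graph, $H$ also contains the degree fluctuations. A node of unusually high degree oscillates at a frequency that few others share. Montel's theorem shows that the rest of the network is very unlikely to compensate for its damping. ∎

The full proof is in Appendix C.

Replacing $W$ by $wW$ multiplies every $t_a$ by $w$ and preserves Assumption 1. Suppose that some $d_a^-<0$. By Lemma 3, there is then a finite $w_c>0$ such that the balanced network is w.h.p. unstable for fixed $w<w_c$ and stable for fixed $w>w_c$. The sampled network is w.h.p. unstable for every fixed $w$. Proposition 2 applies in all these cases, so accuracy on a fixed frequency band cannot distinguish them.

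## 5 Numerical Example

We evaluate the formulas for one block with $m=1$, $W=20$, and dampings uniform on $[-1,3]$. About a quarter of the nodes are negatively damped. Here $t=20(1-Q)$, $u_t=1-\sqrt{t+4}$, and
$$\alpha=1-\sqrt{t+4}+\frac t2\,\mathrm{arsinh}\frac2{\sqrt t}.$$
The entries below are limits given by Theorem 4, not simulation results.

| Edge probability $Q$ | $t$ | $\alpha$ | Sampled graph | Balanced graph |
|---|---|---|---|---|
| $0.8$ | $4$ | $-0.066$ | growth rate $0.5$ | growth rate $0.033$ |
| $0.5$ | $10$ | $0.241$ | growth rate $0.5$ | stable |

The threshold is $Q\approx0.76$. Lowering the edge probability stabilizes the balanced network, even though it lowers the algebraic connectivity.

## 6 Conclusion

Under Assumption 1, passivity of the aggregates does not guarantee stability of a swing network on the sampled block model. After degree balancing, it does so above an explicit line strength. We have not settled stability in the critical case $\min_a\alpha_a=0$. Resonant blocks, continuously distributed inertias, and sparse graphs are also outside Theorem 4.

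## References

- M. Aizenman and S. Molchanov. Localization at large disorder and at extreme energies: an elementary derivation. *Comm. Math. Phys.*, 157, 1993.
- G. Anderson, A. Guionnet, and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.
- A. Bandeira, M. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 234, 2023.
- O. Bendiksen. Flutter of mistuned turbomachinery rotors. *J. Eng. Gas Turbines Power*, 106, 1984.
- V. Blondel. *Simultaneous Stabilization of Linear Systems*. Springer, 1994.
- C. Bordenave and D. Chafaï. Around the circular law. *Probab. Surveys*, 9, 2012.
- T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*, 34, 2024.
- W. Bryc, A. Dembo, and T. Jiang. Spectral measure of large random Hankel, Markov and Toeplitz matrices. *Ann. Probab.*, 34, 2006.
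- J. H. Chow. *Time-Scale Modeling of Dynamic Networks with Applications to Power Systems*. Springer, 1982.
- H. Crauel, T. Damm, and A. Ilchmann. Stabilization of linear systems by rotation. *J. Differential Equations*, 234, 2007.
- P. Freitas and E. Zuazua. Stability results for the wave equation with indefinite damping. *J. Differential Equations*, 132, 1996.
- L. Gurvits. The van der Waerden conjecture for mixed discriminants. *Adv. Math.*, 200, 2006.
- B. Hall and C.-W. Ho. The Brown measure of the sum of a self-adjoint element and an imaginary multiple of a semicircular element. *Lett. Math. Phys.*, 112, 2022.
- J. G. Lee and H. Shim. A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling. *Automatica*, 117, 2020.
- F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 121, 1999.
- H. Min and E. Mallada. Learning coherent clusters in weakly-connected network systems. *L4DC*, 2023. arXiv:2211.15301.
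- R. Mirollo and S. Strogatz. Amplitude death in an array of limit-cycle oscillators. *J. Stat. Phys.*, 60, 1990.
- A. N. Montanari, P. Zanin, and A. E. Motter. Disorder-promoted stability. arXiv:2609.25226, 2026.

## Appendix A. Proof of Theorem 1

Let $F(s)=s^2M+sD+L$, so that $T_{yu}=sF^{-1}$. Since the graph is connected, $\mathrm{adj}\,L=\tau\mathbb 1\mathbb 1^T$ with $\tau>0$. Hence $p(s)=\det F(s)/s$ is a polynomial of degree $2n-1$ with $p(0)=\tau\sum_id_i$. Its leading coefficient is positive, and its roots sum to $-\sum_id_i/m_i$.

The poles of $T_{yu}=\mathrm{adj}\,F/p$ are exactly the roots of $p$. At a nonzero root this holds because $F$ is singular, and at zero because $\mathrm{adj}\,L\ne0$. Put $a_0=\sum_id_i/\sum_im_i$.

*Necessity.* Stability gives $p(0)>0$, so $a_0>0$. We have $\mathbb 1^TF(-a_0)\mathbb 1=0$, whereas $F(s)\succ0$ for sufficiently negative $s$. By continuity of the smallest eigenvalue, $p$ has a real root at most $-a_0$. The other $2n-2$ roots have negative real parts. Summing the roots gives $\sum_id_i/m_i>a_0$.

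*Sufficiency.* We equalize the modal dampings, as in stabilization by rotation (Crauel et al., 2007). Let $e$ be the unit vector along $M^{1/2}\mathbb 1$. The compression of $M^{-1}D$ to $e^\perp$ has trace $\sum_id_i/m_i-a_0>0$. By the Schur–Horn theorem, $e^\perp$ has a real orthonormal basis $v_1,\dots,v_{n-1}$ with
$$v_l^TM^{-1}Dv_l=a_1:=\frac{\sum_id_i/m_i-a_0}{n-1}\quad\text{for all }l.$$
Set $L=\kappa^2M^{1/2}\big(\sum_l\lambda_lv_lv_l^T\big)M^{1/2}$. Then $L\mathbb 1=0$. When all $\lambda_l=1$, every off-diagonal entry of $L$ is strictly negative. We may therefore fix distinct $\lambda_l$ near one for which $L$ is the Laplacian of a complete weighted graph.

Substituting $s=\kappa s'$ turns $\det F(s)=0$ into
$$\det\Big(s'^2I+\kappa^{-1}s'M^{-1}D+\sum_l\lambda_lv_lv_l^T\Big)=0 .$$
At $\kappa^{-1}=0$, the roots $\pm j\sqrt{\lambda_l}$ are simple, with null vectors $v_l$. Their derivatives with respect to $\kappa^{-1}$ equal $-a_1/2$. Thus $2n-2$ roots of $p$ have real parts tending to $-a_1/2$ as $\kappa\to\infty$. By the sum of the roots, the remaining root tends to $-a_0$. The network is stable for large $\kappa$. ∎

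## Appendix B. Proofs of Proposition 2 and Lemma 3

*Proof of Proposition 2.* The block averages of the dampings tend to $\mu_a$. So w.h.p. $\hat V^TD\hat V\succeq\frac12(\min_a\mu_a)I$. For $\mathrm{Re}\,s>0$, all other terms of the matrix inverted in (1) have positive semidefinite Hermitian parts. This gives the first bound.

By Lemma 5 below and Weyl's inequality, the second smallest eigenvalue of $L$ is at least $cn$ w.h.p. Both $T_{yu}$ and $\hat T_k$ have the form $V(V^TG^{-1}V+\Lambda/s)^{-1}V^T$. Here $V$ has orthonormal columns starting with $\mathbb 1/\sqrt n$. The diagonal matrix $\Lambda$ has first entry zero and all other entries at least $cn$.

On the band, $\|G^{-1}\|\le C$, and the first diagonal entry $\frac1n\sum_ig_i^{-1}$ of $V^TG^{-1}V$ has real part at least $c$. Block inversion shows that both transfer matrices equal $\mathbb 1\mathbb 1^T/\sum_ig_i^{-1}+O(1/n)$, uniformly on the band. The point $s=0$ follows by continuity. ∎

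*Proof of Lemma 3.* The function $\mathbb E(d-u)^{-2}$ increases continuously from $0$ to $\infty$ on $(-\infty,d^-)$. Hence $u_t$ is unique and decreases continuously from $d^-$ to $-\infty$. The weight $p_t(d)=t(d-u_t)^{-2}$ has mean one, and (4) reads $\alpha(\nu,t)=\mathbb E[p_td]$.

Suppose that two weights $p,p'$ have mean one, and that $p-p'$ is nonpositive below some $d_0$ and nonnegative above it. Then
$$\mathbb E[pd]-\mathbb E[p'd]=\mathbb E[(p-p')(d-d_0)]\ge0,\tag{5}$$
with equality only if $p=p'$ almost surely. For $t'>t$, the ratio $p_{t'}/p_t$ is strictly increasing in $d$, so (5) gives strict monotonicity.

As $t\to\infty$, $p_t\to1$ uniformly on the support. As $t\to0$, Cauchy–Schwarz gives $|\alpha(\nu,t)-u_t|\le\sqrt t$. These facts give the two limits. ∎

## Appendix C. Proof of Theorem 4

### C.1 Auxiliary Lemmas

The lemmas stated here are proved in Appendix C.3. We also use three published results.

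**Fact A** (a special case of Bandeira et al., 2023, combined with the universality theorem of Brailovskaya and van Handel, 2024). *Let $H=H_0+\sum_e\chi_eH_e$, with deterministic Hermitian matrices of order $\Theta(n)$. Let the $\chi_e$ be independent, real, uniformly bounded, centered, and of variance one. Suppose that $\|\sum_eH_e^2\|\le C$ and $\|\sum_ex_eH_e\|_F\le Cn^{-1/2}\|x\|$ for all real $x$. Then, for every $\epsilon>0$, w.h.p. the spectrum of $H$ lies within $\epsilon$ of the spectrum of $H_0\otimes1+\sum_eH_e\otimes\mathsf s_e$, where the $\mathsf s_e$ are free standard semicircular elements.*

**Fact B** (Hall and Ho, 2022). *Let $\mathsf d$ be a bounded self-adjoint element whose law $\nu$ is not a point mass. Let $\mathsf s$ be semicircular with variance $t$ and free from $\mathsf d$. Let $d$ have law $\nu$. For real $u$ with $t\,\mathbb E(d-u)^{-2}>1$, define $v(u)>0$ and $a(u)$ by*
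$$t\,\mathbb E\frac1{(d-u)^2+v(u)^2}=1,\qquad a(u)=t\,\mathbb E\frac d{(d-u)^2+v(u)^2}.$$
*The support of the Brown measure of $\mathsf d+j\mathsf s$ is the closure of the set of points $a(u)+jy$ with $|y|<2v(u)$.*

Here the Brown measure is $1/2\pi$ times the distributional Laplacian of $h(z)$, the normalized trace of $\log|\mathsf d+j\mathsf s-z|$. For the laws in Assumption 1, letting $u\downarrow u_t$ gives $v(u)\to0$ and $a(u)\to\alpha(\nu,t)$. Thus $h$ is not harmonic in any neighborhood of $\alpha(\nu,t)$.

**Fact C** (Gurvits, 2006). *Let $H_1,\dots,H_r$ be Hermitian positive semidefinite $r\times r$ matrices of trace one with $\sum_iH_i=I$. The coefficient of $x_1\cdots x_r$ in $\det(\sum_ix_iH_i)$ is at least $r!/r^r\ge e^{-r}$.*

We now fix notation. Let $Y=A-\bar A$ and $\epsilon_n=\sqrt{\log n/n}$. The standard norm bound for bounded independent entries and Hoeffding's inequality give, w.h.p.,
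$$\|Y\|\le C\sqrt n,\qquad\|Y\mathbb 1\|_\infty\le Cn\epsilon_n.\tag{6}$$
We work on this event throughout.

Let $\mathcal F_0$ be the space of vectors that are constant on blocks. For $a\ge1$, let $\mathcal F_a$ consist of the zero-sum vectors supported on $\mathcal I_a$. These spaces decompose $\mathbb C^n$ orthogonally, and we denote their projections by $\Pi_a$.

Both $M$ and $\bar L=\mathrm{diag}\{\bar A\mathbb 1\}-\bar A$ preserve this decomposition. On $\mathcal F_0$, the operator $M^{-1}\bar L/n$ is represented by (3). On $\mathcal F_a$ with $a\ge1$, we have $\bar A=0$ and $\bar L=m_a\omega_a^2I$. For either Laplacian $L$, define
$$E=L-\bar L,\qquad K_a=\Pi_a(D-jE/\omega_a)\Pi_a\quad\text{acting on }\mathcal F_a,\ a\ge1 .$$

The first lemma controls the effect of balancing.

**Lemma 5.** *For large $n$, Algorithm 1 is well defined and $\|q\|_\infty\le C\epsilon_n$. Both Laplacians satisfy $\|E\|\le Cn\epsilon_n$. For the balanced Laplacian, in operator norm,*
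$$K_a=\Pi_a(D+jY/\omega_a)\Pi_a+o(1).$$

The second lemma reduces the network to the matrices $K_a$.

**Lemma 6.** *The following hold for either Laplacian.*

1. *Let $\beta_0\ge0$ and $\theta_a>-2m_a\beta_0$. Suppose that w.h.p. $\sigma_{\min}(K_a-z)\ge c$ for all $a$ and all $z$ with $\mathrm{Re}\,z\le\theta_a$. Then w.h.p. $\|T_{yu}(s)\|\le C$ whenever $\mathrm{Re}\,s>\beta_0$.*
2. *Let $z$ range over a fixed disc in the open left half-plane, and put $s=j\omega_a-z/(2m_a)$. For large $n$, the Schur complement $S(z)$ of $N(s)$ onto $\mathcal F_a$ is analytic, and $S(z)=K_a-z+o(1)$ uniformly. Whenever $S(z)$ is invertible, its inverse is the compression of $T_{yu}(s)$ to $\mathcal F_a$.*

The third lemma supplies the hypothesis of Lemma 6 for the balanced graph.

**Lemma 7.** *For the balanced Laplacian and each $\theta<\alpha_a$, there is $c>0$ such that w.h.p. $\sigma_{\min}(K_a-z)\ge c$ whenever $\mathrm{Re}\,z\le\theta$.*

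The last two lemmas produce unstable poles. Approximate null vectors are not enough for this purpose, because $N(s)$ is not normal.

**Lemma 8.** *Let $N_0=N_0^T$ be any complex $n\times n$ matrix. Let $d_1,\dots,d_n$ be independent real variables with densities at most $\rho$, and put $T=(N_0+\mathrm{diag}\{d_i\})^{-1}$. For every integer $1\le p\le n/2$,*
$$\mathbb E\sum_{i=1}^p\log^+\sigma_i(T)\le5p\log(Cn/p),$$
*where $C$ depends only on $\rho$.*

**Lemma 9.** *Let $\nu$ have bounded support and bounded density. Fix a half-plane $\mathcal H=\{\mathrm{Re}\,z<\theta\}$, a disc $\mathcal D\subset\mathcal H$, and $\epsilon>0$. There is $\eta>0$ such that every meromorphic $\phi$ on $\mathcal H$ with $|\phi(z)-z|\le\eta$ on $\mathcal D$ satisfies*
$$\nu\{d<\theta:\ d\notin\phi(\mathcal H)\}\le\epsilon .$$

### C.2 Proof of Theorem 4

Put $\kappa_a=d_a^-$ for the sampled graph and $\kappa_a=\alpha_a$ for the balanced graph.

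**Upper bounds.** Let $\beta_0\ge0$ satisfy $\beta_0>-\kappa_a/(2m_a)$ for every $a$, and choose $\theta_a\in(-2m_a\beta_0,\kappa_a)$.

For the sampled graph, the Hermitian part of $K_a$ is at least $d_a^-I$. Thus $\sigma_{\min}(K_a-z)\ge d_a^--\theta_a$ whenever $\mathrm{Re}\,z\le\theta_a$. For the balanced graph, Lemma 7 gives such a bound.

In both cases, Lemma 6 shows that w.h.p. $\|T_{yu}(s)\|\le C$ for $\mathrm{Re}\,s>\beta_0$. Hence $\beta(L)\le\beta_0$. If all $\kappa_a>0$, we may take $\beta_0=0$, which proves stability and the uniform $\mathcal H_\infty$ bound.

For the lower bounds, fix a block $a$ and a number $0\le\beta_0<-\kappa_a/(2m_a)$. Set $\theta=-2m_a\beta_0>\kappa_a$ and $\mathcal H=\{\mathrm{Re}\,z<\theta\}$. It remains to show that $\mathbb P(\beta(L)\le\beta_0)\to0$.

**Lower bound for the sampled graph.** Put $\xi_l=[Y\mathbb 1]_l/\omega_a$. Fix a large $R$, and consider a node $i\in\mathcal I_a$ with $R\le\xi_i\le2R$. For $z\in\mathcal H$, set
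$$s=j\omega_a+\frac{j\xi_i-z}{2m_a},\qquad\phi_i(z)=d_i-\frac1{[T_{yu}(s)]_{ii}} .$$
By the Schur complement formula, the rational function $\phi_i$ does not depend on $d_i$. Since $\mathrm{Re}\,s>\beta_0$, the event $\beta(L)\le\beta_0$ implies $d_i\notin\phi_i(\mathcal H)$.

Fix a disc $\mathcal D\subset\mathcal H$ so far to the left that $m_l\,\mathrm{Re}\,s+d_l\ge1$ on it, for all nodes and all admissible dampings. We claim that, for large $n$,
$$|\phi_i(z)-z|\le C/R\qquad(z\in\mathcal D),\tag{7}$$
where $C$ does not depend on $R$ or on the realized dampings.

Let $x=T_{yu}(s)e_i$. The choice of $\mathcal D$ gives $\|x\|\le1$. By (6),
$$\|\Pi_0E\|\le\|Y\|+\|Y\mathbb 1\|/\min_b\sqrt{n_b}\le C\sqrt n .$$
Applying $\Pi_0$ to $N(s)x=e_i$ therefore gives $\|(sM+\bar L/s)\Pi_0x\|\le C$. By non-resonance, $\|\Pi_0x\|\le C/\sqrt n$. Since $Ax=\bar A\Pi_0x+Yx$, it follows that $\|Ax/s\|\le C$.

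Row $l$ of $N(s)x=e_i$ reads
$$\Delta_lx_l=[e_i+Ax/s]_l,\qquad\Delta_l=g_l^{-1}(s)+[A\mathbb 1]_l/s .\tag{8}$$
For $l\notin\mathcal I_a$, non-resonance gives $|\Delta_l|\ge c\sqrt n$. For $l\in\mathcal I_a$ with $|\xi_l|\le2R$, direct expansion gives
$$\Delta_l=d_l-z+j(\xi_i-\xi_l)+o(1).$$
Thus $|\Delta_l|\ge R/4$ outside the set $Z=\{l\in\mathcal I_a:|\xi_l|>R/2\}$. By (8), the restriction of $x$ to the complement of $Z$ has norm at most $C/R$. Also, $\sum_l\xi_l^2\le Cn$ gives $|Z|\le Cn/R^2$. Applying Cauchy–Schwarz on $Z$ and on its complement yields $\|x\|_1\le C\sqrt n/R$.

The entries of $A$ are bounded, so $|[Ax/s]_i|\le C/R$. Row $i$ of (8) now gives $(d_i-z)x_i=1+O(1/R)$, which proves (7).

Fix an integer $r$ and $\epsilon>0$. Take $R$ so large that $C/R$ is below the number $\eta$ of Lemma 9. By the central limit theorem, any fixed number of the $\xi_i$ with $i\in\mathcal I_a$ converge jointly to independent, identically distributed, nondegenerate Gaussians. Hence w.h.p. at least $r$ of them lie in $[R,2R]$. Select $r$ such nodes using only the graph.

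For a selected node $i$, condition on the graph and on all other dampings. Lemma 9 bounds by $\epsilon$ the probability that both $d_i<\theta$ and $\beta(L)\le\beta_0$. Therefore
$$\limsup_n\mathbb P(\beta(L)\le\beta_0)\le\nu_a([\theta,\infty))^r+r\epsilon .$$
Since $\theta>d_a^-$, we have $\nu_a([\theta,\infty))<1$. Let $\epsilon\to0$ and then $r\to\infty$.

**Lower bound for the balanced graph.** We use Girko's Hermitization method (see Bordenave and Chafaï, 2012). Take a disc $\mathcal D\subset\mathcal H$ centered at $\alpha_a$. With $S(z)$ as in Lemma 6, put
$$h_n(z)=\frac1{n_a-1}\log|\det S(z)| .$$
By Lemmas 5 and 6, $\|S(z)\|\le C$ on $\mathcal D$. We first show that $h_n(z)\to h(z)$ in probability for each $z\in\mathcal D$, where $h$ is defined after Fact B with parameters $(\nu_a,t_a)$.

The block of $Y/\omega_a$ indexed by $\mathcal I_a$ is a Wigner matrix with entry variance $t_a/n_a$. It is asymptotically free from the independent diagonal matrix of dampings (Anderson et al., 2010, Theorem 5.4.5). Changes of bounded rank or of norm $o(1)$ do not affect a limiting singular value distribution. The singular value distribution of $S(z)$ thus converges in probability to that of $\mathsf d+j\mathsf s-z$.

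Let $h_n^\epsilon$ and $h^\epsilon$ be the integrals of $\max\{\log x,-1/\epsilon\}$ against these two distributions. Then $h_n^\epsilon\to h^\epsilon$ in probability, and $h^\epsilon\downarrow h(z)$ as $\epsilon\downarrow0$.

Condition on the graph and apply Lemma 8 to $N(s)$, with $p=\lceil\epsilon^2n\rceil$. By Markov's inequality, outside an event of probability $O(\epsilon\log(1/\epsilon))$,
$$\sum_{i\le p}\log^+\sigma_i(T_{yu}(s))\le\epsilon n .$$
This inequality implies $\log\sigma_i(T_{yu}(s))\le1/\epsilon$ for $i>p$. Since $\sigma_i(S(z)^{-1})\le\sigma_i(T_{yu}(s))$, it gives
$$0\le h_n^\epsilon-h_n(z)\le C\epsilon .$$
For $\epsilon'<\epsilon$, the number $h_n^{\epsilon'}$ lies between $h_n(z)$ and $h_n^\epsilon$. For small $\epsilon$, it follows that $h^\epsilon-h^{\epsilon'}\le C\epsilon$, so $h(z)$ is finite. Letting $\epsilon\to0$ proves that $h_n(z)\to h(z)$ in probability.

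Now suppose that $\mathbb P(\beta(L)\le\beta_0)$ stays bounded away from zero along a subsequence. A zero of $\det S$ in $\mathcal D$ gives a pole with $\mathrm{Re}\,s>\beta_0$. So on this event, $h_n$ is harmonic and uniformly bounded above on $\mathcal D$.

Fix a countable dense subset of $\mathcal D$. By a diagonal argument, we can choose outcomes in these events along which $h_n\to h$ on that subset. Harnack's theorem gives a harmonic function on $\mathcal D$ that agrees with $h$ there. Adding any one point to the subset produces the same harmonic function, by continuity. Thus $h$ is harmonic on $\mathcal D$, contrary to Fact B. ∎

### C.3 Proofs of Auxiliary Lemmas

*Proof of Lemma 5.* For real $x$, keeping only the pairs within a block gives
$$x^T(\mathrm{diag}\{\bar A\mathbb 1\}+\bar A)x=\frac12\sum_{i,l}\bar A_{il}(x_i+x_l)^2\ge\min_a(n_aB_{aa})\|x\|^2 .$$
By (6), $\mathrm{diag}\{A\mathbb 1\}+A\succeq cnI$. Hence $q$ is unique and $\|q\|\le\|Y\mathbb 1\|/(cn)\le C$. Row $i$ of the linear system gives
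$$cn|q_i|\le|[Y\mathbb 1]_i|+|[Aq]_i|\le Cn\epsilon_n+C\sqrt n,$$
so $\|q\|_\infty\le C\epsilon_n$.

For the sampled graph, $E=\mathrm{diag}\{Y\mathbb 1\}-Y$. For the balanced graph,
$$E=-Y-\mathrm{diag}\{q\}A-A\,\mathrm{diag}\{q\}.$$
Both have norm $O(n\epsilon_n)$. Finally, $A\Pi_a=Y\Pi_a$ for $a\ge1$, so the terms containing $q$ contribute $O(\epsilon_n)$ to $K_a$. ∎

*Proof of Lemma 6.* For the first part, conjugation lets us assume $\mathrm{Im}\,s\ge0$. It suffices to bound $\|N(s)x\|$ from below for unit vectors $x$ with $\|N(s)x\|\le1$. Such vectors satisfy $\|(sM+L/s)x\|\le C$. Since $\|L\|\le Cn$, this forces $|s|\le C\sqrt n$, and then
$$\|(s^2M+\bar L)x\|\le Cn\epsilon_n .\tag{9}$$
By non-resonance, $-s^2/n$ has distance at least $c$ from the spectrum of $M^{-1}\bar L/n$ on all but at most one of $\mathcal F_0,\dots,\mathcal F_k$. Therefore $\|x-\Pi_ax\|\le C\epsilon_n$ for some $a\in\{0,\dots,k\}$.

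If $a=0$, the law of large numbers for the block averages gives, w.h.p.,
$$\|N(s)x\|\ge\mathrm{Re}\,x^*N(s)x\ge x^*Dx\ge\tfrac12\min_b\mu_b .$$

If $a\ge1$, then (9) gives $s=j\omega_a(1+O(\epsilon_n))$. Put $z=-m_a(s+\omega_a^2/s)$. Since $\epsilon_n\|E\|/\omega_a\to0$ and $r_i(s)\to0$ uniformly,
$$\Pi_aN(s)x=(K_a-z)\Pi_ax+o(1).$$
Moreover, $\mathrm{Re}\,z=-m_a(1+\omega_a^2/|s|^2)\,\mathrm{Re}\,s\le\theta_a$ for large $n$. The hypothesis gives $\|N(s)x\|\ge c/2$.

For the second part, split $N(s)$ along $\mathcal F_a\oplus\mathcal F_a^\perp$. Since $m_a(s+\omega_a^2/s)=-z+o(1)$, the first diagonal block is $K_a-z+o(1)$. The off-diagonal blocks have norm $O(\sqrt{\log n})$. By non-resonance, the second diagonal block has smallest singular value at least $c\sqrt n$. The Schur correction is therefore $O(\log n/\sqrt n)$. The last assertion is the block inversion formula. ∎

*Proof of Lemma 7.* Write $t=t_a$, let $d$ have law $\nu_a$, and define
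$$J(u)=u+t\,\mathbb E(d-u)^{-1},\qquad\mathcal O=\{u\in\mathbb C:\ t\,\mathbb E|d-u|^{-2}<1\}.$$
The density is bounded below on its support, so $\mathcal O$ is open and has positive distance from that support.

We first show that $J(\mathcal O)$ contains $\{\mathrm{Re}\,z<\alpha_a\}$. The set $J(\mathcal O)$ is open, and $|J(u)-u|\le\sqrt t$ on $\mathcal O$. Every boundary point of $J(\mathcal O)$ is thus of the form $J(u)$, where the weight $p(d)=t|d-u|^{-2}$ has mean one. For such $u$, we have $\mathrm{Re}\,u\ge u_t$ and $\mathrm{Re}\,J(u)=\mathbb E[pd]$.

The difference $p-p_t$ has the sign of $(d-u_t)^2-|d-u|^2$, which is a nondecreasing affine function of $d$. By (5), $\mathrm{Re}\,J(u)\ge\alpha_a$. So the half-plane $\{\mathrm{Re}\,z<\alpha_a\}$ misses the boundary of $J(\mathcal O)$. It meets $J(\mathcal O)$ far out on the negative axis, and is therefore contained in it.

Fix $z$ in this half-plane, and choose $u\in\mathcal O$ with $J(u)=z$. We restrict all matrices to block $a$, condition on the dampings, and write $\Pi=\Pi_a$. Let $\Gamma=\Pi(D-u)\Pi$ on $\mathcal F_a$, and let $U=(D-u)^{-1}$. Because $u\notin[d_a^-,d_a^+]$, we have $\mathbb E(d-u)^{-1}\ne0$. By the law of large numbers, w.h.p.
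$$\Gamma^{-1}=U-\frac{U\mathbb 1\mathbb 1^TU}{\mathbb 1^TU\mathbb 1}$$
has bounded norm. The correction has rank one, so in probability
$$\frac{\mathrm{tr}\,\Gamma^{-1}}{n_a}\to\mathbb E(d-u)^{-1},\qquad\frac{\|\Gamma^{-1}\|_F^2}{n_a}\to\mathbb E|d-u|^{-2}.\tag{10}$$

Write $\Pi Y\Pi/\omega_a=\sum_e\chi_eX_e$, with one standardized variable for each pair $i\le l$. Here $X_e=\sqrt{t/n_a}\,\Pi(e_ie_l^T+e_le_i^T)\Pi$ for $i<l$, and $X_e=\sqrt{t/n_a}\,\Pi e_ie_i^T\Pi$ for $i=l$. Every $Z=\Pi Z\Pi$ satisfies
$$\sum_eX_eZX_e=\frac t{n_a}\Pi\big((\mathrm{tr}\,Z)I+Z^T-\mathrm{diag}\{Z_{ii}\}\big)\Pi .\tag{11}$$

We factor the free model on Fock space, in the spirit of Lehner (1999). Realize $\mathsf s_e=\ell_e+\ell_e^*$ by creation operators, which are isometries with mutually orthogonal ranges. Put $\ell=\sum_eX_e\otimes\ell_e$, so that $\ell^*Z\ell=\sum_eX_eZX_e$. By (10) and (11), both $\|\Gamma^{-1}\ell\|^2$ and $\|\ell^*\Gamma^{-1}\|^2$ tend to $t\,\mathbb E|d-u|^{-2}<1$. Also,
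$$
\begin{aligned}
(I+j\ell^*\Gamma^{-1})\,\Gamma\,(I+j\Gamma^{-1}\ell)
&=\Gamma+j(\ell+\ell^*)-\ell^*\Gamma^{-1}\ell\\
&=\Pi(D-z)\Pi+j\sum_eX_e\otimes\mathsf s_e+o(1).
\end{aligned}
$$
All three factors on the left have uniformly bounded inverses, so the free model on the right does too.

Apply Fact A to the Hermitian dilation of $\Pi(D-z)\Pi+j\sum_e\chi_eX_e$. Its hypotheses follow from (11) and the form of the $X_e$. Together with Lemma 5, this gives $c_z>0$ such that w.h.p. $\sigma_{\min}(K_a-z)\ge c_z$.

Finally, $\|K_a\|\le C$, and $\sigma_{\min}(K_a-z)$ is $1$-Lipschitz in $z$. A finite cover of $\{\mathrm{Re}\,z\le\theta,\ |z|\le C+1\}$ gives the uniform bound. ∎

*Proof of Lemma 8.* We first show that the principal minors of a complex symmetric $r\times r$ matrix $Z$ control all its minors:
$$\sum_{|\mathcal A|=|\mathcal B|}|\det Z_{\mathcal A\mathcal B}|^2=\det(I+Z^*Z)\le e^r\sum_{\mathcal A}|\det Z_{\mathcal A\mathcal A}|^2 .\tag{12}$$
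The empty minor equals one, and the equality is the Cauchy–Binet formula.

Let $v_1,\dots,v_{2r}$ be the rows of the isometry
$$\begin{bmatrix}I\\Z\end{bmatrix}(I+Z^*Z)^{-1/2}.$$
For $i\le r$,
$$\|v_i\|^2=[(I+Z^*Z)^{-1}]_{ii},\qquad\|v_{r+i}\|^2=1-[(I+ZZ^*)^{-1}]_{ii}.$$
Since $Z=Z^T$, the matrix $ZZ^*$ is the entrywise conjugate of $Z^*Z$. The two squared norms therefore sum to one. Hence the matrices $H_i=v_i^*v_i+v_{r+i}^*v_{r+i}$ satisfy the hypotheses of Fact C. By Cauchy–Binet, the coefficient in Fact C equals $\sum_{\mathcal A}|\det Z_{\mathcal A\mathcal A}|^2/\det(I+Z^*Z)$. This proves (12).

Next we bound principal minors by fractional moments, following the idea of Aizenman and Molchanov (1993). Let $N=N_0+\mathrm{diag}\{d_i\}$. Almost surely, all its principal minors are nonzero. For $\mathcal A=\{i_1,\dots,i_r\}$, let $N^{(l)}$ be $N$ with rows and columns $i_1,\dots,i_l$ removed. Jacobi's identity gives
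$$\det T_{\mathcal A\mathcal A}=\prod_{l=1}^r\frac{\det N^{(l)}}{\det N^{(l-1)}}=\prod_{l=1}^r\frac1{d_{i_l}-\zeta_l},$$
where $\zeta_l\in\mathbb C$ does not depend on $d_{i_1},\dots,d_{i_l}$. For every complex $\zeta$, we have $\mathbb E|d_i-\zeta|^{-1/2}\le1+4\rho$. Integrating $d_{i_1},d_{i_2},\dots$ in this order yields
$$\mathbb E|\det T_{\mathcal A\mathcal A}|^{1/2}\le(1+4\rho)^{|\mathcal A|}.\tag{13}$$

Let $\Phi=\prod_{i\le p}\max\{1,\sigma_i(T)\}$. For some $0\le p'\le p$, the number $\Phi$ is the norm of the $p'$-th exterior power of $T$. So $\Phi^2$ is at most the sum of the squared moduli of the minors of order $p'$. Each such minor lies in a principal submatrix of order $2p$. Applying (12) to these submatrices gives
$$\Phi^2\le e^{2p}\binom n{2p}\sum_{|\mathcal A|\le2p}|\det T_{\mathcal A\mathcal A}|^2 .$$
Take fourth roots, and use (13) together with $\sum_{r\le2p}\binom nr\le(en/(2p))^{2p}$. This gives $\mathbb E\,\Phi^{1/2}\le(Cn/p)^{5p/2}$. Jensen's inequality completes the proof. ∎

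*Proof of Lemma 9.* We argue with omitted values, as in the theory of simultaneous stabilization (Blondel, 1994). If the lemma fails, there are meromorphic functions $\phi_r$ that converge uniformly to $z$ on $\mathcal D$, each omitting a subset of $(-\infty,\theta)$ of $\nu$-measure greater than $\epsilon$.

Since the density is bounded, each omitted set contains three points of the support whose distances from one another and from $\theta$ are bounded below, uniformly in $r$. Pass to a subsequence along which these points converge. The Möbius maps sending them to $0,1,\infty$ then converge as well.

Montel's theorem, applied after composing with these maps, shows that the $\phi_r$ form a normal family on $\mathcal H$. Every subsequential limit equals $z$ on $\mathcal D$, and hence on $\mathcal H$. The limits of the three points lie in $\mathcal H$. By Hurwitz's theorem, $\phi_r$ therefore takes each of its three omitted values for large $r$, a contradiction. ∎
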